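# AN ELEMENTARY PROOF OF THE LOCAL CONVERGENCE OF A TWO-STEP GAUSS-NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the local convergence theorem of Iakymchuk, Shakhno and Yarmola for a two-step Gauss-Newton method. The theorem concerns a solution with a full-rank Jacobian and a zero or sufficiently small residual, under average Lipschitz conditions on the first two derivatives. We keep its hypotheses and its convergence ball. The constants in its error estimates need two corrections, and we show by examples that the uncorrected estimates fail. The proof rests on one inequality for a single linear least squares step and uses no perturbation theorem for pseudo-inverses.

*Key words.* Nonlinear least squares, two-step Gauss-Newton method, average Lipschitz condition, convergence ball.

## 1. Introduction

Given a smooth map $F: D\subseteq\mathbb R^n\to\mathbb R^m$ with $m\ge n$, we are concerned with the problem

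$$\min_{x\in D}\ \tfrac12\|F(x)\|^2. \tag{1}$$

Write $A^\dagger=(A^TA)^{-1}A^T$ for a matrix $A$ of full column rank. The local behaviour of the Gauss-Newton iteration

$$x_{k+1}=x_k-F'(x_k)^\dagger F(x_k) \tag{2}$$

is treated, for example, in [5, 6]. Bartish, Chypurko and Shakhno [4] proposed to use each Jacobian twice. Starting from $x_0$ and $y_0$, their method sets $z_k=(x_k+y_k)/2$ and

$$\begin{cases}x_{k+1}=x_k-F'(z_k)^\dagger F(x_k),\\ y_{k+1}=x_{k+1}-F'(z_k)^\dagger F(x_{k+1}),\end{cases}\qquad k=0,1,2,\dots \tag{3}$$

For square systems this scheme goes back to Bartish [3] and Werner [12].

Iakymchuk, Shakhno and Yarmola [7, Theorem 1] gave a convergence ball and error estimates for (3) under average Lipschitz conditions in the sense of Wang [10]. Their proof imports the perturbation bounds of Stewart and Wedin [9, 11], a rank lemma, two monotonicity lemmas and an identity of Werner. It then estimates $x_1,y_1,x_{k+1},y_{k+1}$ in turn by quotients of integrals. The later papers [1, 2] aim at a larger ball and tighter bounds. We have not examined their proofs, and our comparisons are with [7].

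The purpose of this paper is to prove the theorem of [7] from the normal equations and elementary calculus. Two observations make this possible. First, the average conditions imply classical Lipschitz conditions with constants no larger than the averages, so the iteration can be studied with polynomials. Second, the residual is orthogonal to the range of $F'(x_*)$, so it can be handled by one scalar product, without comparing two pseudo-inverses.

The estimates printed in [7] cannot be proved verbatim. One term of the contraction factor lacks the multiplier $\|x_0-x_*\|$, which is present in [7, Corollary 1]. Also, the two stepwise estimates have a denominator evaluated at $z_0$ in place of $z_k$. We make these two corrections, retain every other conclusion, and give counterexamples to the printed versions in Section 4.

## 2. Preliminaries

Vector norms are Euclidean and operator norms are the induced ones. We put $\rho(x)=\|x-x_*\|$ and $B(x_*,R)=\{x:\rho(x)\le R\}$.

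**Definition 1** ([7, 10]). Let $L$ be positive and non-decreasing on $[0,3R/2]$. A map $G$ satisfies the *Lipschitz condition with $L$ average* on $B(x_*,R)$ if

$$\|G(x)-G(y)\|\le\int_0^{\|x-y\|}L(u)\,du$$

for all $x,y$ in this ball with $\|x-y\|\le 3R/2$.

We work throughout in the setting of [7]:

**(H)** $F$ is twice Fréchet differentiable on $B(x_*,R)\subseteq D$, the point $x_*$ solves (1), and $F'(x_*)$ has full rank. On this ball $F'$ and $F''$ satisfy the Lipschitz conditions with $L$ and $N$ average, respectively.

Let $L_0=L(0+)$ and $N_0=N(0+)$, and set

$$\alpha=\|F(x_*)\|,\quad \beta=\|F'(x_*)^\dagger\|,\quad \lambda=\beta L_0,\quad \mu=\alpha\beta^2L_0,\quad \nu=\beta N_0/24 .$$

To write down the constants of [7], we use for $t>0$ the means

$$\bar L(t)=\frac1t\int_0^tL(u)\,du=\int_0^1L(ts)\,ds,$$

$$\bar N(t)=\frac3{t^3}\int_0^tN(u)(t-u)^2du=3\int_0^1N(ts)(1-s)^2ds,$$

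with the limiting values $\bar L(0)=L_0$ and $\bar N(0)=N_0$. The right-hand forms show that both are non-decreasing.

The first lemma is a standard subdivision argument; see [8] for related results. It needs the condition for pairs of points, and does not apply to center Lipschitz conditions.

**Lemma 1.** *Under (H), $F'$ and $F''$ are Lipschitz on $B(x_*,R)$ with the constants $L_0$ and $N_0$.*

*Proof.* Cut a segment $[x,y]$ of length $t>0$ into $j\ge2$ equal parts. Then $\|F'(x)-F'(y)\|\le j\int_0^{t/j}L(u)\,du\le tL(t/j)$. Let $j\to\infty$. The same argument applies to $F''$. □

The next lemma covers both lines of (3). Linearization at the midpoint is taken from [7, 12]. The residual term is controlled by the angle between the ranges of two Jacobians. This idea is classical in least squares perturbation theory [11], but we need it for only one vector.

**Lemma 2.** *Assume (H), and let $x,z\in B(x_*,R)$ with $\lambda\rho(z)<1$. Then $F'(z)$ has full rank, and $x^+=x-F'(z)^\dagger F(x)$ satisfies*

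$$(1-\lambda\rho(z))\,\rho(x^+)\le\nu\rho(x)^3+\lambda\Big\|z-\frac{x+x_*}2\Big\|\rho(x)+\mu\rho(z). \tag{4}$$

*Proof.* Put $A=F'(z)$, $A_*=F'(x_*)$ and $\delta=\lambda\rho(z)$. Every vector $v$ satisfies $\|v\|\le\beta\|A_*v\|$, so Lemma 1 gives

$$\|Av-A_*v\|\le\delta\|A_*v\|,\qquad\text{and hence}\qquad(1-\delta)\|v\|\le\beta\|Av\|. \tag{5}$$

Thus $A$ has full rank.

Now take $v=x^+-x_*$, which we may assume to be nonzero. Let $h=x-x_*$ and $e=F(x)-F(x_*)-Ah$. The normal equations for $x^+$ read $A^T(Av+e+F(x_*))=0$, and the minimality of $x_*$ gives $A_*^TF(x_*)=0$. With $\kappa=\|Av\|/\|A_*v\|$, it follows that

$$\|Av\|^2=-\langle Av,e\rangle-\langle Av-\kappa^2A_*v,\,F(x_*)\rangle .$$

Expanding the squares shows that $\|Av-\kappa^2A_*v\|=\kappa\|Av-A_*v\|$, which is at most $\delta\|Av\|$ by (5). Hence $\|Av\|\le\|e\|+\alpha\delta$, and

$$(1-\delta)\|v\|\le\beta\|e\|+\mu\rho(z).$$

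Finally, with $w=(x+x_*)/2$, the fundamental theorem of calculus gives

$$e=(F'(w)-A)h+\int_0^{1/2}\!\!\int_0^t\big[F''(w+sh)-F''(w-sh)\big](h,h)\,ds\,dt .$$

By Lemma 1, $\|e\|\le L_0\|z-w\|\|h\|+N_0\|h\|^3/24$. This proves (4). □

## 3. Local Convergence of Method (3)

**Theorem 1.** *Assume (H), and let $r\in(0,R]$ satisfy $h_0(r)\le0$, where*

$$h_0(t)=\frac\beta8\int_0^tN(u)(t-u)^2du+\beta t\Big(\int_0^{3t/2}L(u)\,du+\int_0^tL(u)\,du\Big)+\sqrt2\alpha\beta^2\int_0^tL(u)\,du-t .$$

*In particular, $r$ may be the least positive zero of $h_0$, as in [7]. Then, for any $x_0,y_0\in B(x_*,r)$, the iterates (3) exist, stay in $B(x_*,r)$ and converge to $x_*$. With $r_k=\max\{\rho(x_k),\rho(y_k)\}$, for all $k\ge0$ we have*

$$\rho(x_{k+1})\le\gamma_k\rho(x_k)^3+\eta_k\rho(x_k)\rho(y_k)+\theta_k\rho(z_k), \tag{6}$$

$$\rho(y_{k+1})\le\gamma_k\rho(x_{k+1})^3+\frac{\eta_k}3\big(\rho(x_k)+\rho(y_k)+\rho(x_{k+1})\big)\rho(x_{k+1})+\theta_k\rho(z_k), \tag{7}$$

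$$r_{k+1}\le qr_k\le\dots\le q^{k+1}r_0, \tag{8}$$

*where*

$$\gamma_k=\frac{\beta\bar N(\rho(x_0))}{24\Delta_k},\qquad \eta_k=\frac{3\beta\bar L(\rho(x_0)+\rho(y_0)/2)}{2\Delta_k},\qquad \theta_k=\frac{\sqrt2\alpha\beta^2\bar L(\rho(z_0))}{\Delta_k},$$

$$\Delta_k=1-\beta\int_0^{\rho(z_k)}L(u)\,du,\qquad q=\gamma_0\rho(x_0)^2+\eta_0\rho(x_0)+\theta_0 .$$

*Moreover, $q\le1$, and $q<1$ if $\rho(x_0)<r$.*

*Proof.* After division by $r$, the condition $h_0(r)\le0$ becomes

$$\frac\beta{24}\bar N(r)r^2+\frac{3\beta}2\bar L(3r/2)\,r+\sqrt2\alpha\beta^2\bar L(r)\le1-\beta\int_0^rL(u)\,du. \tag{9}$$

The left side is positive and at least $q\Delta_0$, with strict inequality if $\rho(x_0)<r$. The right side is at most $\Delta_0$. This proves the last assertion. With $\varphi(t)=\nu t^2+\frac32\lambda t$, inequality (9) also gives

$$\varphi(t)+\sqrt2\mu\le1-\lambda t\qquad(0\le t\le r), \tag{10}$$

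strictly for $t<r$. Write $a_k,b_k,c_k$ for $\rho(x_k),\rho(y_k),\rho(z_k)$, and let $d_k=1-\lambda c_k$. If some $r_k$ vanishes, all later iterates equal $x_*$, so we need only consider steps with $r_k>0$.

*Convergence and the estimates (6), (7).* Suppose that $r_k\le r$. Then $d_k\ge\Delta_k>0$, and Lemma 2 applied to the two lines of (3) gives

$$d_ka_{k+1}\le\nu a_k^3+\tfrac\lambda2a_kb_k+\mu c_k, \tag{11}$$

$$d_kb_{k+1}\le\nu a_{k+1}^3+\tfrac\lambda2(a_k+b_k+a_{k+1})a_{k+1}+\mu c_k. \tag{12}$$

These imply (6) and (7), because

$$\nu/d_k\le\gamma_k,\qquad 3\lambda/(2d_k)\le\eta_k,\qquad\sqrt2\mu/d_k\le\theta_k. \tag{13}$$

By (10) we have $d_k\ge\varphi(r_k)+\mu$, so (11) yields $a_{k+1}<r_k$. Then (12) yields

$$d_kb_{k+1}\le\varphi(a_{k+1})\,r_k+\mu c_k<d_kr_k. \tag{14}$$

Thus $r_{k+1}<r_k$, and by induction all iterates exist and stay in the ball. For $k\ge1$, (11) and (14) give

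$$r_{k+1}\le\frac{\varphi(r_1)+\mu}{1-\lambda r_1}\,r_k .$$

This factor is less than 1 because $r_1<r$. Hence $r_k\to0$.

*The particular factor in (8).* Put $p=(\varphi(a_0)+\sqrt2\mu)/d_0$. By (13), $\sqrt2\mu\le p\le q\le1$, so it suffices to prove $r_{k+1}\le pr_k$.

For $k=0$, write $a=a_0$ and $t=r_0$. Since $c_0\le(t+a)/2$, inequality (11) gives

$$d_0a_1\le(\nu a^2+\lambda t/2+\mu)\,a+\mu(t-a)/2 .$$

The right side is at most $(\varphi(a)+\mu)t$, so $a_1\le pt$. The first bracket is at most $d_0$, so also $d_0(a_1-a)\le\mu(t-a)/2$. Now $\varphi(a_1)-\varphi(a)=S(a_1-a)$, where $S=\nu(a_1+a)+3\lambda/2$ satisfies

$$0\le tS\le(1+a/t)\varphi(t)\le(1+a/t)d_0 .$$

Therefore (14) gives

$$d_0b_1\le t\varphi(a)+\mu\,\frac{(t+a)(2t-a)}{2t}\le\Big(\varphi(a)+\frac98\mu\Big)t\le p\,d_0t .$$

Thus $r_1\le pr_0$.

For $k\ge1$, we now have $t:=r_k\le pr$. Write $\sqrt2\mu=\tau p$ with $0\le\tau\le1$, and let $\omega=\max\{p,(1+2p)/5\}$. Then $\omega\le1$ and $\omega(1-p)\le\max\{1/4,\,9/40\}=1/4$, so

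$$\omega(1-\tau p)=(1-\tau)\omega+\tau\omega(1-p)\le1-\tfrac34\tau .$$

Together with (10) at the point $r$, this gives

$$\nu t^2+\tfrac52\omega\lambda t\le p\,\omega\big(\nu r^2+\tfrac52\lambda r\big)\le p\,\omega(1-\tau p)\le p-\tfrac34\sqrt2\mu\le p-\mu .$$

Since $\frac52\omega=p+\max\{\frac12,\frac32p\}$, we conclude that

$$\nu t^2+\max\{\tfrac12,\tfrac32p\}\lambda t+\mu\le p(1-\lambda t)\le p\,d_k .$$

Hence (11) gives $a_{k+1}\le pt$, and then (14) gives $b_{k+1}\le pt$. □

**Remark 1.** The numbers $\gamma_0,\eta_0,\theta_0$ are exactly the constants $\gamma,\eta,\theta$ of [7]. The additional hypothesis $\beta\int_0^rL(u)\,du<1$ made there follows from (9). The conclusions differ as follows.

1. In [7], (6) and (7) have $\Delta_0$ in place of $\Delta_k$. That form follows from ours whenever $\rho(z_k)\le\rho(z_0)$, an inequality used tacitly in [7, (18), (19)]. It holds for all $k$ if $y_0=x_0$. For arbitrary starting points, constants independent of $k$ are obtained by replacing $\Delta_k$ with its lower bound $1-\beta\int_0^{r_0}L(u)\,du$.
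2. The factor printed in [7, (11)] is $\gamma_0\rho(x_0)^2+\eta_0+\theta_0$. Estimate (8) with that factor follows from ours whenever $\rho(x_0)\le1$.

**Corollary 1.** *Under the assumptions of Theorem 1 with $\alpha=0$, the method (3) converges with R-order at least $\sigma=1+\sqrt2$.*

*Proof.* Here $\mu=0$, so (12) gives $d_kb_{k+1}\le\varphi(r_k)a_{k+1}$. Thus $r_k=a_k$ and $b_k=O(r_{k-1}r_k)$ for $k\ge1$. By (11), there is $C>0$ such that the numbers $\varepsilon_k=Cr_k$ satisfy $\varepsilon_{k+1}\le\varepsilon_k^2\varepsilon_{k-1}$. Choose $j$ with $\varepsilon_j\le2^{-1}$ and $\varepsilon_{j+1}\le2^{-\sigma}$. Since $\sigma^2=2\sigma+1$, induction gives $\varepsilon_{j+i}\le2^{-\sigma^i}$ for all $i\ge0$. □

## 4. Applications and Examples

By Lemma 1, Theorem 1 may always be applied with the constant functions $L_0$ and $N_0$. The radius found in [7, Theorem 3] for classical Lipschitz conditions is therefore valid under the average conditions as well.

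**Corollary 2.** *Assume (H) and $\sqrt2\alpha\beta^2L_0<1$. Let $\hat r$ be the positive root of*

$$\beta N_0t^2+60\beta L_0t+24\sqrt2\alpha\beta^2L_0-24=0 .$$

*Then the method (3) converges to $x_*$ for all $x_0,y_0\in B(x_*,\min\{R,\hat r\})$.*

By (10), this ball contains every ball admitted by Theorem 1.

We now show that the estimates described in Remark 1 fail without the corrections. In both examples $m=n=1$, $x_*=0$, $\alpha=0$ and $\beta=1$. The radius $r$ is the least positive zero of $h_0$. We take $y_0=-x_0$, so that $\Delta_0=1$. All violations are strict, so they persist when $y_0$ is moved slightly to make $z_0\ne x_*$.

**Example 1.** Let $F(x)=x-x^2/24$, $R=5$, $L\equiv1/12$ and $N\equiv\varepsilon$, with $\varepsilon>0$ small. Then $r$ is close to $24/5$, and $\gamma_0=\varepsilon/24$, $\eta_0=1/8$, $\theta_0=0$. From $x_0=4$ we obtain $x_1=2/3$ and $y_1=1/54$. Therefore

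$$\frac{r_1}{r_0}=\frac16>\frac{2\varepsilon}3+\frac18=\gamma_0\rho(x_0)^2+\eta_0+\theta_0,$$

and (8) fails with the printed factor. At the next step, $\Delta_1=F'(z_1)<1$ and

$$x_2=-\frac{x_1y_1}{24\Delta_1},\qquad y_2=\frac{(x_1+y_1+|x_2|)\,|x_2|}{24\Delta_1}.$$

The iterates do not depend on $\varepsilon$. Hence, for small $\varepsilon$, (7) fails at $k=1$ if $\Delta_1$ is replaced with $\Delta_0$.

**Example 2.** Let $F(x)=x+x^2(x-\xi)$ with $\xi=1/990$, and let $R=3/10$, $L\equiv2$, $N\equiv6$. Then $r=\sqrt{104}-10>0.19$ and $\gamma_0=1/4$. From $x_0=-1/10$ we obtain $x_1=\xi$, $y_1=0$ and

$$|x_2|=\frac{\xi^3}{4-\xi^2}>\gamma_0|x_1|^3 .$$

Thus (6) also fails at $k=1$ if $\Delta_1$ is replaced with $\Delta_0$.

## 5. Conclusions

Under the hypotheses of [7], convergence of the method (3) on the whole closed ball follows from the single inequality (4). So do the corrected error estimates and, for zero residual, the lower bound $1+\sqrt2$ on the R-order. The functions $L$ and $N$ enter the analysis of the iterates only through their limits at zero, and the normal equations take the place of the perturbation theory of pseudo-inverses.
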